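# Exact Pointwise Rates for Proper Regression Estimation

Claude

*Autonomous unpublished manuscript*

A regression estimate is proper if it belongs to the class assumed to contain the regression function. This restriction costs nothing for a given integrated squared error. We compute its cost for the largest pointwise mean squared error, the risk controlled by Guerre's design adaptive nearest neighbor estimate. For Hölder functions with exponent $\beta<1$ and regular designs in dimension $p$, no proper estimate has the usual rate. Under uncorrelated errors the optimal risk has order $n^{-4\beta/(4\beta+4p-r\beta)}$, with $r=p$ for the Euclidean norm and $r=1$ for the maximum norm. Equivalent norms therefore give different exponents. Under Gaussian errors the loss is logarithmic, and we find the asymptotic constant. For Euclidean Lipschitz functions there is no loss on a regular design, but a gap in the design can create one.

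*AMS subject classifications:* 62G08, 62G20, 62C20.

*Key words and phrases:* proper estimation, pointwise risk, exact minimax constant, uncorrelated errors, oscillatory integrals.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where the $X_i$ lie in a metric space $(\mathcal X,d)$ and the errors are centered and uncorrelated, with variances at most $\sigma^2>0$. The design is deterministic or has been conditioned on. For a given $L>0$, the regression function belongs to

$$C(L)=\{f:\mathcal X\to\mathbb R;\ |f(x)-f(y)|\le Ld(x,y)\text{ for all }x,y\}. \tag{1.2}$$

Let $N_n(x,h)$ count the design points within distance $h$ of $x$, and put $1/\hat R_n(x)=L\min\{h\ge0;\ L^2h^2N_n(x,h)\ge\sigma^2\}$. Guerre (2000, Theorem 1 and Lemma 2) constructed a nearest neighbor estimate such that

$$\mathbb E\int\hat R_n(x)^2(\hat m_n(x)-m(x))^2\,\mu(dx)\le2 \tag{1.3}$$

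for every design and every probability measure $\mu$. The estimate does not depend on $\mu$, so it can be reported before one knows where it will be used. However, it is a step function, and so it violates the only assumption made on $m$.

Call an estimate *proper* if it takes its values in $C(L)$. Least squares over $C(L)$ is proper, as is the posterior mean under any prior carried by $C(L)$. We ask which rate replaces $\hat R_n$ in (1.3) for the best proper estimate. For a single $\mu$ nothing changes, since $\hat m_n$ can be projected on $C(L)$ in $L^2(\hat R_n^2\mu)$. But the projection depends on $\mu$, and a bound valid for all $\mu$ is a bound at every point.

Design dependent pointwise rates have been studied for unconstrained estimates, for instance by Gaïffas (2005) and Kpotufe (2011). Lipschitz estimates have mostly been studied under an integrated loss; see Gottlieb *et al.* (2017) and the preprint [17]. Under that loss a particular method may be suboptimal, but properness is never the cause. Jha and Raskhodnikova (2013) enforce the Lipschitz property locally, with query complexity in place of risk. Closest to our question is Schmidt-Hieber and Zamolodtchikov (2024). For Gaussian errors, doubling designs on $[0,1]$ and a regression function with constant below $L$, they bound least squares in a weighted uniform norm. As with the uniform bounds of Korostelev (1993) and Donoho (1994), this yields pointwise bounds with a logarithmic factor, and does not tell whether any loss is necessary.

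We answer the question for regular designs on $[0,1]^p$ and $d(x,y)=\|x-y\|^\beta$, $\beta<1$, so that $C(L)$ is a Hölder ball. Here (1.3) gives the classical mean squared error $n^{-2\beta/(2\beta+p)}$. Every proper estimate loses a power of $n$ under (1.1), and a power of $\log n$ under Gaussian errors. We determine both powers, and the constant in the Gaussian case.

The obstruction is as follows. The inequality in (1.2) can be almost an equality between all the points of one small region and all those of another. The data may then show a peak in the first region and a dip in the second which cannot both be real. If the regions are large enough, noise can have produced either one. A local estimate follows both, and a given point is unlikely to be hit by the false one. A proper estimate must choose or compromise. The cost thus depends on the possible size of these regions, which is governed by the curvature of $d$.

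Section 2 proves two nonasymptotic bounds, one statistical and one geometric. Section 3 states the main results. Section 4 examines other designs and other degrees of smoothness, and Section 5 concludes. The longer proofs are in two appendixes.

## 2. NONASYMPTOTIC BOUNDS FOR PROPER ESTIMATES

**Definition 1.** The proper minimax risk is

$$\mathcal R_n=\inf_{\tilde m\text{ proper}}\ \sup_{x\in\mathcal X}\ \sup\ \mathbb E(\tilde m(x)-m(x))^2,$$

where the last supremum is over $m\in C(L)$ and all the error distributions allowed in (1.1). We write $\mathcal R_n^G$ when the errors are independent $\mathcal N(0,\sigma^2)$ variables.

Suppose that functions $m_u,m_v\in C(L)$ satisfy

$$m_u(u)-m_v(v)\ge Ld(u,v)+t. \tag{2.1}$$

For any proper estimate, the errors $e_z=|\tilde m(z)-m_z(z)|$ then satisfy $e_u+e_v\ge t$. The first lemma turns this into a risk bound. Its Gaussian part uses the usual mixture argument of minimax testing (Ingster and Suslina, 2003).

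**Lemma 1.** *Let $U,V$ be disjoint sets with $N$ elements each. Let $f$ and $m_z$, $z\in U\cup V$, be functions such that the vectors $\phi_z=(m_z(X_i)-f(X_i))_{i\le n}$ have disjoint supports and squared Euclidean norms at most $\tau\sigma^2$, $\tau>0$. Let $e_z\ge0$ be statistics with $e_u+e_v\ge t>0$ on $U\times V$. Write $\mathbb E_z$ for expectation when $m=m_z$.*

1. *If $\tau\le N/4$, there are error distributions as in (1.1) for which $\max_z\mathbb E_ze_z^2\ge t^2/8$.*
2. *If the errors are independent $\mathcal N(0,\sigma^2)$ and $\tau\le(2-\gamma)\log N$ for a fixed $\gamma>0$, then $\max_z\mathbb E_ze_z^2\ge(1/4-o(1))t^2$ as $N\to\infty$.*

*Proof of Lemma 1.* Let $\mathbb P_U$ and $\mathbb P_V$ be the averages of the $\mathbb P_z$ over $U$ and over $V$. Since $\min_Ue_u^2+\min_Ve_v^2\ge t^2/2$,

$$\max_z\mathbb E_ze_z^2\ge\tfrac12\big(\mathbb E_U\min_Ue_u^2+\mathbb E_V\min_Ve_v^2\big)\ge\tfrac{t^2}4\big(1-\mathrm{TV}(\mathbb P_U,\mathbb P_V)\big),$$

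where TV is the total variation distance.

For the first part, define $\eta>0$ by $\eta(1+\eta)=1/\tau$. Take

$$Y=(f(X_i))_i+\sum_y\zeta_y\phi_y+W,\qquad W\sim\mathcal N\Big(0,\ \sigma^2I-\tau^{-1}\sum_y\phi_y\phi_y^\top\Big),$$

with all terms independent and $\zeta_y\in\{-\eta,1+\eta\}$. The matrix is nonnegative because the $\phi_y$ are orthogonal. Under $\mathbb P_0$ all the $\zeta_y$ have mean 0. Under $\mathbb P_z$ the mean of $\zeta_z$ is changed to 1. Both means give the variance $1/\tau$, so under $\mathbb P_z$ the vector $Y$ has mean $(m_z(X_i))_i$ and covariance $\sigma^2I$.

As distributions of $(\zeta,W)$, we have $d\mathbb P_z/d\mathbb P_0=1+\tau\zeta_z$. Under $\mathbb P_0$ these ratios are independent with variance $\tau$. Hence both mixtures are within $\frac12(\tau/N)^{1/2}\le1/4$ of $\mathbb P_0$.

For the second part, let $\mathbb P_0$ correspond to $m=f$. The ratios $\Lambda_z=d\mathbb P_z/d\mathbb P_0$ are again independent under $\mathbb P_0$. Under $\mathbb P_z$, $\log\Lambda_z$ has mean at most $\tau/2$ and variance at most $\tau$. With $T=N^{1-\gamma/4}$, it follows that

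$$\mathbb E_0\Lambda_z\mathbf 1(\Lambda_z>T)=\mathbb P_z(\Lambda_z>T)\to0$$

uniformly in $z$. An average of $N$ truncated ratios $\Lambda_z\mathbf 1(\Lambda_z\le T)$ has variance at most $T/N$. So both mixture densities tend to 1 in $L^1(\mathbb P_0)$. ∎

Until Section 4, we take $\mathcal X=[0,1]^p$ and $d(x,y)=\|x-y\|^\beta$ with $0<\beta<1$. The norm is one of the following two, and we set

$$r=p\ \text{ for the Euclidean norm},\qquad r=1\ \text{ for the maximum norm}.$$

Thus $r$ is the rank of the Hessian of $\|\cdot\|^\beta$ at almost every point. Lebesgue measure is written $|\cdot|$. The letters $c,C$ denote positive constants which depend only on the fixed parameters.

**Lemma 2.** *For all $f\in C(L)$, $s>0$ and Borel sets $A,B\subset\mathcal X$,*

$$\big|\{(x,y)\in A\times B;\ |f(x)-f(y)|\ge Ld(x,y)-s\}\big|\le Cs^{r/2}(|A||B|)^{1/2}.$$

For $A=B=\mathcal X$, bounds of this type are known for smooth nondegenerate costs in optimal transport (Carlier *et al.*, 2023). We need all pairs of subsets, and use a different argument.

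*Proof of Lemma 2.* Put $S(x,y)=Ld(x,y)-f(x)+f(y)\ge0$. By symmetry it suffices to bound the measure of $\{S\le s\}\cap(A\times B)$. Let $\chi\ge0$ be a bounded function with compact support such that

$$\Big|\int\chi(z)e^{i\theta L\|z\|^\beta+i\xi\cdot z}\,dz\Big|\le C_\chi|\theta|^{-r/2},\qquad\theta\in\mathbb R\setminus\{0\},\ \xi\in\mathbb R^p. \tag{2.2}$$

Consider the entire function

$$I(w)=\int_A\int_B\chi(x-y)e^{-wS(x,y)}\,dy\,dx.$$

It is bounded for $\operatorname{Re}w\ge0$. For $w=i\theta$, the function $f$ only multiplies $\mathbf 1_A$ and $\mathbf 1_B$ by factors of modulus one. Plancherel's theorem and (2.2) therefore give

$$|w^{r/2}I(w)|\le C_\chi(|A||B|)^{1/2}$$

on the imaginary axis. By the Phragmén–Lindelöf principle, this holds on the whole right half-plane. Take $w=1/s$ and use $\mathbf 1(S\le s)\le e^{1-S/s}$. It remains to find functions $\chi$ with $\sum\chi\ge1$ on $[-1,1]^p\setminus\{0\}$ and $\sum C_\chi<\infty$. We use two results from Stein (1993, Chapter VIII).

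For the maximum norm, take the indicators of the $2p$ pyramids $\{\pm z_k=\|z\|\le1\}$. Van der Corput's lemma states that $|\int e^{i\varphi}|\le C\lambda^{-1/2}$ over any interval on which $|\varphi''|\ge\lambda$. Integrating first in $z_k$, with $\lambda=|\theta|L\beta(1-\beta)$, gives (2.2).

For the Euclidean norm, let $\chi$ be smooth, compactly supported away from 0, and equal to 1 on $\{\sqrt p/2\le\|z\|\le\sqrt p\}$. The Hessian of $\|z\|^\beta$ is nonsingular, so the graph of this function has nonzero Gaussian curvature. A smooth compactly supported measure on such a hypersurface of $\mathbb R^{p+1}$ has a Fourier transform which is $O(R^{-p/2})$ at distance $R$ from the origin. This gives (2.2). By scaling, $\chi(2^j\cdot)$ satisfies (2.2) with constant $C2^{-jp(1-\beta/2)}$, which is summable over $j\ge0$. ∎

## 3. OPTIMAL PROPER ESTIMATION

The dyadic cubes of generation $j$ have side $2^{-j}$. Their boundaries are assigned so that they partition $\mathcal X$.

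**Definition 2.** A sequence of designs is regular if, for some $c_0>0$ and all large $n$, each dyadic cube $Q$ with side at least $\frac12n^{-1/(2\beta+p)}$ contains between $c_0n|Q|$ and $n|Q|/c_0$ design points.

Equispaced grids are regular. So are, almost surely, i.i.d. designs with a density bounded away from 0 and infinity. For a regular design, $\hat R_n(x)\asymp n^{\beta/(2\beta+p)}$ uniformly in $x$.

**Theorem 1.** *For $0<\beta<1$ and any regular design,*

$$\mathcal R_n\asymp n^{-4\beta/(4\beta+4p-r\beta)}.$$

*Proof of Theorem 1.* See Appendix A.

Take $\beta=1/2$. On the interval, the nearest neighbor risk has order $n^{-1/2}$ and the best proper risk has order $n^{-4/11}$. On the square, the nearest neighbor risk has order $n^{-1/3}$ for both norms. The best proper risk has order $n^{-2/9}$ for the Euclidean norm and $n^{-4/19}$ for the maximum norm.

The obvious proper estimate is the projection of a histogram in the uniform norm. Bounding its largest error gives only $n^{-\beta/(\beta+p)}$, which corresponds to $r=0$. Our estimate instead gives each local average a priority, and keeps it only if it outranks all those with which it is incompatible. Lemma 2 allows priorities such that few averages can displace a given one.

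We now turn to Gaussian errors. Let $V_p$ be the volume of the unit ball of the norm, and define

$$A_n=\left(\frac{(2p-r\beta)(p+\beta)}{2\beta^2V_p}\,L^{p/\beta}\sigma^2\,\frac{\log n}n\right)^{\beta/(2\beta+p)}. \tag{3.1}$$

To exclude boundary effects from the constant, let $\mathcal R_n^{G,0}$ be defined like $\mathcal R_n^G$, with the supremum in $x$ restricted to $[1/4,3/4]^p$.

**Theorem 2.** *For $0<\beta<1$ and any regular design,*

$$\mathcal R_n^G\asymp(\log n/n)^{2\beta/(2\beta+p)}.$$

*For the grid $\{0,1/q,\dots,(q-1)/q\}^p$, with $n=q^p$,*

$$\mathcal R_n^{G,0}=(1+o(1))\,A_n^2/4.$$

*Proof of Theorem 2.* See Appendix A.

The logarithm appears although $\beta$, $L$ and $\sigma$ are known and the supremum in $x$ is outside the expectation. For $p=1$, the optimal root mean squared error is asymptotically $\frac12(1-\beta/2)^{\beta/(2\beta+1)}$ times the minimax uniform error of Korostelev (1993). The factor $1/2$ comes from the compromise between the peak and the dip. The factor $1-\beta/2$ comes from Lemma 2.

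Theorem 2 also shows that no sequence of priors on the Hölder ball has a posterior mean with the classical pointwise rate uniformly in $x$ and $m$.

## 4. EXAMPLES OF DESIGNS AND OTHER DEGREES OF SMOOTHNESS

### 4.1. *Lipschitz Functions and Regular Designs*

When $\beta=1$, inequality (2.1) forces $m_u-m_v\ge t$ on the whole segment $[u,v]$. Observations near this segment can then decide between the two functions.

**Proposition 1.** *For $\beta=1$, the Euclidean norm and any regular design on $[0,1]^p$, we have $\mathcal R_n\le Cn^{-2/(2+p)}$.*

*Proof of Proposition 1.* See Appendix B.

In this case a proper estimate satisfies (1.3) with another constant. The exponent in Theorem 1 does not tend to $2/(2+p)$ as $\beta\to1$.

### 4.2. *A Design with a Gap*

Now remove the band $1/4<x_1<3/4$ from both the cube and the regular design. On the remaining set, $\hat R_n$ still has order $n^{1/(2+p)}$.

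**Proposition 2.** *In this setting, with $\beta=1$, the Euclidean norm and $p\ge2$,*

$$\mathcal R_n\ge cn^{-4/(3p+3)},\qquad\mathcal R_n^G\ge c(\log n/n)^{2/(2+p)}$$

*for large $n$.*

*Proof of Proposition 2.* See Appendix B.

Both bounds are of larger order than $n^{-2/(2+p)}$. The order of the local counts $N_n(x,h)$ thus determines the unconstrained rate, but not the proper one.

### 4.3. *Smoother Functions*

The Gaussian loss occurs at every noninteger smoothness.

**Proposition 3.** *Take the equispaced design on $[0,1]$, $0<\beta<1$ and an integer $k\ge1$. In Definition 1, replace $C(L)$ by $\{f;\ f^{(k)}\in C(L)\}$, both for $m$ and for the estimate. Then, with $s=k+\beta$,*

$$\mathcal R_n^G\asymp(\log n/n)^{2s/(2s+1)}.$$

*Proof of Proposition 3.* See Appendix B.

## 5. CONCLUSION AND FURTHER COMMENTS

A local estimate can be accurate at each given point although its values, taken together, are incompatible with the model. For Hölder balls this is unavoidable at the classical rate, and Theorems 1 and 2 give the exact cost of compatibility.

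The lower bounds concern the exact constant $L$, and do not apply to estimates allowed a fixed larger constant. The polynomial loss uses errors which are uncorrelated but dependent, as permitted in model (2.1) of Guerre (2000). We do not claim that the estimate of Theorem 1 can be computed efficiently.

Three questions are left open. We do not know whether the first bound of Proposition 2 is sharp, or whether properness is free for integer smoothness greater than one. Nor have we found a proper counterpart of $\hat R_n$ for arbitrary designs.

## APPENDIX A

Throughout this appendix, put

$$\kappa=2\beta+2p-\frac{r\beta}2,\qquad\nu=\frac{p-r\beta/2}{2\beta+p}.$$

The rate in Theorem 1 is $n^{-2\beta/\kappa}$. Integration in polar coordinates shows that (3.1) is equivalent to

$$n\int_{\mathbb R^p}(A_n-L\|x\|^\beta)_+^2\,dx=2\nu\sigma^2\log n. \tag{A.1}$$

For a dyadic cube $Q$ of generation $j$, let $b_Q=b_j=b_02^{-j\beta}$ be $L$ times its $d$-diameter. For $y\in\mathbb R^n$, let $\bar y_Q$ be the mean of the $y_i$ with $X_i\in Q$. In this notation a function stands for its vector of values on the design. Thus $|\bar f_Q-f(x)|\le b_Q$ for $f\in C(L)$ and $x\in Q$.

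We use two ways of staying in $C(L)$. First, the pointwise median of three members of $C(L)$ belongs to $C(L)$. Second, if finitely many numbers satisfy $|y_z-y_{z'}|\le Ld(z,z')+s$, the formula of McShane (1934) gives

$$g=\min_z\{y_z+Ld(\cdot,z)\}\in C(L),\qquad y_z-s\le g(z)\le y_z. \tag{A.2}$$

We set $g=0$ if the family is empty.

### *Proof of the lower bounds in Theorems 1 and 2*

Let $G_0$ be a smooth function with compact support in $\mathbb R^r$ such that the supremum of $|G_0(x)-G_0(y)|/\|x-y\|_2^\beta$ equals $L$. Since $\beta<1$, this ratio tends to 0 uniformly when $\|x-y\|_2$ tends to 0 or to infinity. The maximizing pairs therefore form a nonempty compact set. Choose one, $(u_0,v_0)$, with $G_0(u_0)>G_0(v_0)$ and with $D=\|u_0-v_0\|_2^\beta$ minimal. After rescaling and translating $G_0$, both points lie in $(1/4,3/4)^r$.

Write $x'$ for the first $r$ coordinates of $x$, and put

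$$G(x)=G_0(x'),\qquad S(x,y)=Ld(x,y)-|G(x)-G(y)|.$$

Then $S\ge0$, and $S>0$ when $0<d<D$. Moreover $S/(Ld)\to1$ uniformly as $d\to0$.

Fix $0<\gamma<1/4$. For small $a>0$, let $\delta=(1+\gamma)a/(LD)$ and $f=(1-\delta)G$. Define

$$S_f(x,y)=Ld(x,y)-|f(x)-f(y)|=\delta Ld(x,y)+(1-\delta)S(x,y)\ge S(x,y).$$

For small $a$,

$$S_f(x,y)\ge a\quad\text{whenever }Ld(x,y)\ge2a. \tag{A.3}$$

Indeed, $S\ge Ld/2$ for $d$ below some fixed $d_0$, and $\delta Ld\ge a$ for $d\ge D/(1+\gamma)$. In between, $S$ is bounded away from 0 by compactness.

Let $U_0$ be the set of $x$ with $\|x'-u_0\|_2\le c\sqrt a$ whose other coordinates, if any, lie in a fixed small cube inside $(1/4,3/4)^{p-r}$. Define $V_0$ in the same way from $v_0$, with the same cube. On $U_0\times V_0$ we have $d(x,y)=\|x'-y'\|_2^\beta$. There $S$ is a smooth nonnegative function of $(x',y')$ which vanishes at $(u_0,v_0)$, so $S\le Cc^2a$. For small $c$ and $a$, it follows that

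$$f(x)-f(y)\ge Ld(x,y)-(1+2\gamma)a\quad\text{on }U_0\times V_0. \tag{A.4}$$

Choose $U\subset U_0$ and $V\subset V_0$, each with $N\asymp a^{r/2-p/\beta}$ points, such that the balls $\{Ld(\cdot,z)<2a\}$ are disjoint. Set

$$m_u=\max\{f,\ f(u)+a-Ld(\cdot,u)\},\qquad m_v=\min\{f,\ f(v)-a+Ld(\cdot,v)\}.$$

These functions belong to $C(L)$. By (A.4), they satisfy (2.1) with $t=(1-2\gamma)a$.

We have $|m_z-f|\le(a-S_f(\cdot,z))_+$. By (A.3) these differences have disjoint supports, and

$$|m_z-f|\le\big(a-(1-o(1))Ld(\cdot,z)\big)_+. \tag{A.5}$$

For a regular design and $a\ge n^{-\beta/(2\beta+p)}$, Lemma 1 therefore applies with $\tau=Cna^{2+p/\beta}$. If $a$ is a small multiple of $n^{-\beta/\kappa}$, then $\tau\le N/4$, which gives the lower bound in Theorem 1. If $a$ is a small multiple of $A_n$, then $\tau\le\log N$, which gives the first lower bound in Theorem 2.

On the grid, take $a=(1-\gamma)A_n$, so that $\log N=(\nu+o(1))\log n$. By (A.1), (A.5) and Riemann sums, we may take $\tau=(2-\gamma)\log N$ for large $n$. Hence

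$$\liminf\mathcal R_n^{G,0}/A_n^2\ge(1-\gamma)^2(1-2\gamma)^2/4,$$

and $\gamma$ is arbitrary. ∎

### *Proof of the upper bound in Theorem 1*

Fix $J\ge1$ with $2^{J\kappa}\le n$, and put $\omega=2^{J\kappa}/n$. In Steps 1 to 3 we construct a proper estimate $g_J$ such that

$$\mathbb P(|g_J(x)-m(x)|>12b_J)\le C\omega\quad\text{for all }x. \tag{A.6}$$

Only cubes of generation at most $J$ are used. Give $Q$ the weight

$$\pi_Q=\frac{\sigma^2}{c_0n|Q|b_Q^2},$$

which is a constant times $2^{j(p+2\beta)}/n$ in generation $j$. The total weight of a family $W$ is written $\pi(W)$. By Chebyshev's inequality,

$$\mathbb P(|\bar\varepsilon_Q|\ge b_Q)\le\pi_Q. \tag{A.7}$$

Define a seminorm on $\mathbb R^n$ and a radius by

$$|y|_*^2=\sum_Q\pi_Q\,\bar y_Q^2/b_Q^2,\qquad\rho^2=\omega2^{-J(p-r\beta)}.$$

Then

$$\mathbb E|\varepsilon|_*^2\le\sum_Q\pi_Q^2\le C2^{J(3p+4\beta)}/n^2=C\omega\rho^2. \tag{A.8}$$

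*Step 1: Ranking the cubes.* Let $f\in C(L)$. Call $Q$ and $Q'$ *partners* for $f$ if

$$|f(x)-f(y)|\ge Ld(x,y)-13(b_Q+b_{Q'})\quad\text{on }Q\times Q'.$$

Let $W$ be a family with $n_j$ cubes in generation $j$. By Lemma 2, the number of pairs of partners in $W$ with generations $j\le j'$ is at most $Cb_j^{r/2}2^{(j+j')p/2}(n_jn_{j'})^{1/2}$. The sum of $\pi_Q\pi_{Q'}$ over these pairs is thus at most

$$Cn^{-1}2^{j(p+\beta-r\beta/2)}2^{j'(p+\beta)}\pi(W).$$

Summing over $j,j'\le J$ bounds the sum over all ordered pairs of partners by $C_1\omega\pi(W)$.

Delete from $W$ every cube whose partners in $W$ weigh at most $2C_1\omega$. By Markov's inequality, the remaining cubes weigh at most $\pi(W)/2$. Start with all the cubes and repeat. The ratio of the total weight to the smallest weight is at most $C2^{2J(p+\beta)}$. So no cube is left after $k\le CJ$ rounds, where $k$ can be chosen independently of $f$.

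The *rank* of a cube is the round in which it is deleted. The partners of $Q$ whose rank is at least that of $Q$ weigh at most $2C_1\omega$. This is a weighted form of the smallest-last ordering of Matula and Beck (1983).

*Step 2: Ranking the hypotheses.* Let $Z$ be the set of centers of the cubes of generation $J$. A *state* is a pair $(f,u)\in C(L)\times Z$. Call $(g,v)$ a *rival* of $(f,u)$ if

$$|f-g|_*\le2\rho\quad\text{and}\quad|f(u)-g(v)|>Ld(u,v)+4b_J.$$

This implies $|f(v)-g(v)|>4b_J$. The *label* of the rival is the largest cube $Q\ni v$ with $|f(v)-g(v)|>4b_Q$. By maximality,

$$|f(v)-g(v)|\le8b_Q\quad\text{unless }Q=\mathcal X. \tag{A.9}$$

Since $p>r\beta$, there is a constant $K$, independent of $J$, with $K\omega\ge2C_1\omega+4k^2\rho^2$. Let $\mathcal S_0$ be the set of all states. Let $\mathcal S_{i+1}$ consist of the states of $\mathcal S_i$ whose rivals in $\mathcal S_i$ have labels of total weight greater than $K\omega$, each label being counted once. These sets do not depend on $Y$.

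We claim that $\mathcal S_{k+1}$ is empty. Suppose it contains $(f_0,u_0)$, and take partners and ranks for $f_0$. For $i=1,\dots,k+1$, choose a rival $(f_i,u_i)\in\mathcal S_{k+1-i}$ of $(f_{i-1},u_{i-1})$ whose label $Q_i$ has the following properties:

(a) the mean of $f_{i-1}-f_0$ over the design points of $Q_i$ is at most $b_{Q_i}$ in absolute value;

(b) if $i\ge2$, $Q_i$ is not a partner of $Q_{i-1}$ of equal or higher rank.

Such a choice is possible. Since $|f_{i-1}-f_0|_*\le2k\rho$, the cubes which violate (a) weigh at most $4k^2\rho^2$. Those which violate (b) weigh at most $2C_1\omega$. The available labels weigh more than the sum of these bounds.

Property (a) gives $|f_{i-1}(u_i)-f_0(u_i)|\le3b_{Q_i}$. With (A.9), we get $|f_i(u_i)-f_0(u_i)|\le11b_{Q_i}$ unless $Q_i=\mathcal X$. If neither $Q_{i-1}$ nor $Q_i$ is $\mathcal X$, rivalry then yields

$$|f_0(u_{i-1})-f_0(u_i)|\ge Ld(u_{i-1},u_i)-11(b_{Q_{i-1}}+b_{Q_i}).$$

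Moving the two points within their cubes shows that these cubes are partners. If one of them is $\mathcal X$, they are partners because $Ld\le b_0$. By (b), the ranks of $Q_1,\dots,Q_{k+1}$ strictly decrease. There are only $k$ ranks, so the claim is proved.

The *level* of a state is the largest $i$ such that it belongs to $\mathcal S_i$.

*Step 3: The estimate at one scale.* Call $(f,u)$ *plausible* if

$$|Y-f|_*<\rho\quad\text{and}\quad|\bar Y_Q-f(u)|<2b_Q\ \text{ for every }Q\ni u.$$

The *priority* of $u$ is the largest level of a plausible state $(f,u)$, or $-1$ if there is none. It is measurable, because plausibility is an open condition on $Y$.

Write $\bar Y_u$ for the mean over the cube of generation $J$ centered at $u$. Say that $u$ and $v$ *conflict* if $|\bar Y_u-\bar Y_v|>Ld(u,v)+8b_J$. Keep $u$ if every center in conflict with it has strictly smaller priority. Two kept centers cannot conflict. Define $g_J$ by (A.2) from the kept values $\bar Y_u$, with $s=8b_J$.

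Fix $x$, and let $u$ be the center of its cube. By (A.7) and (A.8), the state $(m,u)$ is plausible with probability at least $1-C\omega$. Let $i$ be its level. The labels of its rivals in $\mathcal S_i$ form a nonrandom family $W$ with $\pi(W)\le K\omega$.

Suppose that $(m,u)$ is plausible and $u$ is not kept. Then there is a plausible $(g,v)\in\mathcal S_i$ with $v$ in conflict with $u$. Since both states are plausible, $(g,v)$ is a rival of $(m,u)$. Its label $Q\in W$ satisfies

$$|\bar\varepsilon_Q|\ge|g(v)-m(v)|-|\bar Y_Q-g(v)|-|\bar m_Q-m(v)|>b_Q.$$

By (A.7), this has probability at most $K\omega$. When $(m,u)$ is plausible and $u$ is kept, we have $|g_J(u)-m(u)|\le10b_J$, and hence $|g_J(x)-m(x)|\le12b_J$. This proves (A.6).

*Step 4: Combining the scales.* Now let $J$ be the largest integer with $2^{J\kappa}\le n$. Let $F_0=g_0$ be the mean of all the $Y_i$. In the spirit of Lepskii (1990), put

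$$F_j=\operatorname{med}(F_{j-1}-36b_j,\ g_j,\ F_{j-1}+36b_j),\qquad1\le j\le J.$$

The estimate $F_J$ is proper.

Fix $x$ and call $j$ good if $|g_j(x)-m(x)|\le12b_j$. If $0,\dots,j$ are all good, then $F_j(x)=g_j(x)$ by induction. If the first bad index is $j\ge1$, then

$$|F_J(x)-m(x)|\le12b_{j-1}+36\sum_{i\ge j}b_i\le Cb_j.$$

If 0 is bad, then $|\bar\varepsilon_{\mathcal X}|>11b_0$ and the error is at most $C|\bar\varepsilon_{\mathcal X}|$. By (A.6),

$$\mathbb E(F_J(x)-m(x))^2\le C\Big(b_J^2+\frac1n\sum_{j=0}^Jb_j^22^{j\kappa}\Big)\le Cn^{-2\beta/\kappa},$$

because $\kappa>2\beta$. ∎

### *Proof of the upper bounds in Theorem 2*

Write $A=A_n$. Take a generation $j$ with $b_j\asymp A$, with centers $x_Q$, and put

$$m^\circ=\min_Q\{\bar Y_Q+Ld(\cdot,x_Q)\}.$$

This estimate is proper, and $\|m^\circ-m\|_\infty\le2b_j+\max_Q|\bar\varepsilon_Q|$. The maximum involves at most $n$ Gaussian variables with variances at most $CA^2/\log n$. So, for a large constant $K$,

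$$\mathbb E\big[\|m^\circ-m\|_\infty^2\,\mathbf 1(\|m^\circ-m\|_\infty>KA)\big]=o(A^2) \tag{A.10}$$

uniformly in $m$. This proves the first assertion.

For the constant, fix $0<\gamma<1$ and an independent standard Gaussian vector $W$. The samples

$$Y'=Y+\sigma W/\gamma,\qquad Y''=Y-\gamma\sigma W$$

are independent. Compute $m^\circ$ from $Y'$, so that (A.10) holds with $K$ depending on $\gamma$. From $Y''$ compute Guerre's estimate $\hat m$, whose mean squared error is uniformly $o(A^2)$ by (1.3). Compute also

$$T(z)=\frac{\sum_i\varphi_iY_i''}{\sum_i\varphi_i},\qquad\varphi_i=(A-Ld(X_i,z))_+.$$

These are the optimal recovery weights of Korostelev (1993), which also appear in Section 4.3 of Guerre (2000). They vanish beyond norm distance $h=(A/L)^{1/\beta}$. The bias of $T(z)$ is at most

$$b(z)=\frac{\sum_i\varphi_iLd(X_i,z)}{\sum_i\varphi_i}=A-\frac{\sum_i\varphi_i^2}{\sum_i\varphi_i}.$$

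By (A.1), uniformly for $z$ in a fixed compact subset of $(0,1)^p$,

$$\operatorname{Var}T(z)=\frac{(1+\gamma^2)(A-b(z))^2}{(2\nu+o(1))\log n}. \tag{A.11}$$

Choose $J$ with $\gamma A/2<b_J\le\gamma A$. Let $Z$ be the set of centers of the cubes of generation $J$ which meet $[1/4,3/4]^p$. Call $y,z\in Z$ *neighbors* if

$$|m^\circ(y)-m^\circ(z)|\ge Ld(y,z)-2(K+1)A.$$

Apply Lemma 2 to unions of these cubes. It shows that every nonempty subset of $Z$ contains a point with at most $N=CA^{r/2}2^{Jp}=n^{\nu+o(1)}$ neighbors in that subset. Placing such a point last and repeating, we order $Z$ so that each point has at most $N$ earlier neighbors. The order depends only on $Y'$.

Call $z$ *admissible* if

$$|\hat m(z)-T(z)|\le b(z)+\gamma A\quad\text{and}\quad|\hat m(z)-m^\circ(z)|\le(K+1)A.$$

Keep an admissible $z$ if every earlier admissible $y$ satisfies

$$|\hat m(z)-\hat m(y)|\le Ld(z,y)+(1+4\gamma)A. \tag{A.12}$$

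Define $g$ by (A.2) from the kept values $\hat m(z)$, and put

$$\tilde m=\operatorname{med}\big(m^\circ-KA,\ g+(\tfrac12+2\gamma)A,\ m^\circ+KA\big).$$

Fix $z\in Z$ and a constant $R$ with $R^{\beta-1}\le\gamma$. The following events hold with probability tending to one, uniformly in $z$ and $m$:

(a) $\|m^\circ-m\|_\infty\le KA$ and $|T(z)-\mathbb ET(z)|\le\gamma A/2$;

(b) $|\hat m(y)-m(y)|\le\gamma A/2$ for all $y\in Z$ with $\|y-z\|\le Rh$;

(c) $|T(y)-\mathbb ET(y)|\le(1+\gamma)(A-b(y))$ for all earlier neighbors $y$ of $z$.

Event (a) follows from (A.10) and (A.11). Event (b) involves a bounded number of points. For (c), condition on $Y'$. By (A.11), the failure probability is at most

$$2Nn^{-\nu(1+\gamma)^2/(1+\gamma^2)+o(1)}=o(1).$$

On these events $z$ is admissible. Let $y$ be earlier and admissible. If $y$ is not a neighbor of $z$, admissibility implies (A.12). If $\|y-z\|\le Rh$, event (b) implies it. In the remaining case, (c) and admissibility give $|\hat m(y)-\mathbb ET(y)|\le(1+2\gamma)A$. Concavity gives

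$$|m(z)-\mathbb ET(y)|\le L(\|z-y\|+h)^\beta\le Ld(z,y)+\gamma A,$$

and (A.12) follows again.

So $z$ is kept. By (A.2), $|\tilde m(x)-m(x)|\le(\frac12+5\gamma)A$ for every $x$ in the cube of $z$. In all cases the error is at most $KA+\|m^\circ-m\|_\infty$. With (A.10), we obtain

$$\mathbb E(\tilde m(x)-m(x))^2\le\big((\tfrac12+5\gamma)^2+o(1)\big)A^2.$$

Averaging over $W$ gives a nonrandomized estimate, which is proper by convexity and has no larger risk. Finally let $\gamma\to0$. ∎

## APPENDIX B

*Proof of Proposition 1.* We attach one average to each pair of points, an idea related to the pairwise comparisons of Goldenshluger and Lepski (2008). Let $h$ be the power of $1/2$ in $(\frac12n^{-1/(2+p)},n^{-1/(2+p)}]$.

Given $u,v$, let $j\ge0$ be the least integer with $\|u-v\|\le\sqrt p\,4^{j+1}h$, and put $w=2^jh\le1$. Let $u',v'$ be the centers of the dyadic cubes of side $w$ containing $u,v$. Let $D(u,v)=D(v,u)$ index the design points in the cubes of side $w$ which meet the middle third of $[u',v']$.

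Each of these design points is within $2\sqrt p\,w$ of the middle third of $[u,v]$. We claim that

$$\|u-X_i\|+\|X_i-v\|\le\|u-v\|+12\sqrt p\,h,\qquad i\in D(u,v). \tag{B.1}$$

For $j=0$ this is the triangle inequality. For $j\ge1$, apply

$$\|a+y\|\le\|a\|+\frac{a\cdot y}{\|a\|}+\frac{\|y\|^2}{2\|a\|}$$

from both endpoints. The linear terms cancel, and the excess is at most $12pw^2/\|u-v\|\le12\sqrt p\,h$.

The set $D(u,v)$ involves at least $2^j/4$ cubes, so it has at least $c2^jnw^p$ elements. For given $u$ and $j$, there are at most $C2^{jp}$ choices of $v'$. The family $\mathcal D(u)$ of distinct sets $D(u,v)$ therefore satisfies

$$\sum_{D\in\mathcal D(u)}\frac1{\#D}\le\frac C{nh^p}\sum_j2^{-j}.$$

Let $M(u)$ be the largest absolute mean of the errors over a set of $\mathcal D(u)$. Then $\mathbb EM(u)^2\le C/(nh^p)$.

Define

$$\tilde m(x)=\inf_v\Big[\max_{D\in\mathcal D(v)}\frac1{\#D}\sum_{i\in D}\big(Y_i-L\|X_i-v\|\big)+L\|x-v\|\Big].$$

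This estimate is proper and continuous in $Y$. Taking $v=x$ gives $\tilde m(x)\le m(x)+M(x)$. Taking $D=D(x,v)$ and using (B.1) gives $\tilde m(x)\ge m(x)-M(x)-12\sqrt p\,Lh$. The risk is thus at most $C(h^2+1/(nh^p))$. ∎

*Proof of Proposition 2.* Let $f=L/2-a$ for $x_1\le1/4$ and $f=0$ for $x_1\ge3/4$. Fix a cube in $[0,1]^{p-1}$ with squared diameter $a/(2L)$. Choose in it $N\asymp a^{-(p-1)/2}$ points more than $2a/L$ apart. Their copies on the faces $x_1=1/4$ and $x_1=3/4$ form $U$ and $V$. Put

$$m_u=f+(a-L\|\cdot-u\|)_+,\qquad m_v=f-(a-L\|\cdot-v\|)_+.$$

For small $a$ these functions belong to $C(L)$. We have $m_u(u)-m_v(v)=L/2+a$ and $L\|u-v\|\le L/2+a/2$, so (2.1) holds with $t=a/2$.

Lemma 1 applies with $\tau=Cna^{p+2}$. Take $a=cn^{-2/(3p+3)}$ in its first part and $a=c(\log n/n)^{1/(p+2)}$ in its second part. ∎

*Proof of Proposition 3.* A local polynomial estimate has expected squared uniform error $O((\log n/n)^{2s/(2s+1)})$ over this class (Tsybakov, 2009, Theorem 1.8). Replacing it by a nearly closest member of the class in the uniform norm gives the upper bound.

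For the lower bound, take $f,U_0,V_0$ from Appendix A, with $p=1$ and $\gamma=1/8$. Let $F^{(k)}=f$. Choose a smooth $\psi$ with compact support such that $\max|\psi^{(k)}|=\psi^{(k)}(0)=1$. Choose $\eta>0$ such that $\psi^{(k)}\ge7/8$ on $[0,\eta]$. With $h=C_2a^{1/\beta}$, put

$$m_z=F\pm ah^k\psi((\cdot-z)/h),$$

with the plus sign on $U$ and the minus sign on $V$. Here $U$ and $V$ have $N\asymp\sqrt a/h$ points each. They are chosen so that the perturbations have disjoint supports and each interval $[z,z+\eta h]$ lies in $U_0$ or $V_0$ respectively.

For large $C_2$, the increments of $m_z^{(k)}-f$ are at most $Ld/2$, which is at most $S_f$ when $d\le d_0$. When $d>d_0$ and $a$ is small, at most one of the two points is in the support of the perturbation. The increment is then at most $a$, and $a\le S_f$ by (A.3). Hence $m_z^{(k)}\in C(L)$.

Let $\Delta_zg$ be the $k$th forward difference of $g$ at $z$ with step $\eta h/k$, divided by $(\eta h/k)^k$. It is the mean of $g^{(k)}(z+\cdot)$ under a probability measure on $[0,\eta h]$ which does not depend on $z$. A proper estimate therefore satisfies $\Delta_u\tilde m-\Delta_v\tilde m\le Ld(u,v)$. On the other hand, (A.4) gives

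$$\Delta_um_u-\Delta_vm_v\ge Ld(u,v)+a/2.$$

Apply the second part of Lemma 1 with $e_z=|\Delta_z(\tilde m-m_z)|$, $\tau=Cnh^{2s+1}$ and $h=c(\log n/n)^{1/(2s+1)}$. It gives $\mathbb E_ze_z^2\ge ca^2$ for some $z$. At one of the $k+1$ points used by $\Delta_z$, the mean squared error is then at least $ca^2h^{2k}\asymp h^{2s}$. ∎

## REFERENCES

1. G. Carlier, P. Pegon, and L. Tamanini, Convergence rate of general entropic optimal transport costs, *Calc. Var. Partial Differential Equations* **62** (2023), 116.
2. D. L. Donoho, Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery, *Probab. Theory Related Fields* **99** (1994), 145–170.
3. S. Gaïffas, Convergence rates for pointwise curve estimation with a degenerate design, *Math. Methods Statist.* **14** (2005), 1–27.
4. A. Goldenshluger and O. Lepski, Universal pointwise selection rule in multivariate function estimation, *Bernoulli* **14** (2008), 1150–1190.
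5. L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer, Efficient regression in metric spaces via approximate Lipschitz extension, *IEEE Trans. Inform. Theory* **63** (2017), 4838–4849.
6. E. Guerre, Design adaptive nearest neighbor regression estimation, *J. Multivariate Anal.* **75** (2000), 219–244.
7. Yu. I. Ingster and I. A. Suslina, "Nonparametric Goodness-of-Fit Testing under Gaussian Models," Springer, New York, 2003.
8. M. Jha and S. Raskhodnikova, Testing and reconstruction of Lipschitz functions with applications to data privacy, *SIAM J. Comput.* **42** (2013), 700–731.
9. A. P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Theory Probab. Appl.* **38** (1993), 737–743.
10. S. Kpotufe, $k$-NN regression adapts to local intrinsic dimension, *Adv. Neural Inform. Process. Systems* **24** (2011).
11. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* **35** (1990), 454–466.
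12. D. W. Matula and L. L. Beck, Smallest-last ordering and clustering and graph coloring algorithms, *J. Assoc. Comput. Mach.* **30** (1983), 417–427.
13. E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934), 837–842.
14. J. Schmidt-Hieber and P. Zamolodtchikov, Local convergence rates of the nonparametric least squares estimator with applications to transfer learning, *Bernoulli* **30** (2024); arXiv:2204.05003.
15. E. M. Stein, "Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals," Princeton Univ. Press, Princeton, 1993.
16. A. B. Tsybakov, "Introduction to Nonparametric Estimation," Springer, New York, 2009.
17. Risk and bias of least squares in convex and Lipschitz regression, preprint, arXiv:2612.35456, 2026.
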